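# Descent on the regularized gap function without bounded level sets: definable variational inequalities and two counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for descent on Fukushima's regularized gap function rely on a bounded level set. We ask when this hypothesis can be omitted for the Newton and trust region method of Zhang and Yang. Suppose that $VI(X,F)$ has a solution, the Jacobian of $F$ is positive definite on $X$, the data are definable in an o-minimal structure, and the regularization matrix $G$ is a multiple of the identity. We prove that the method converges from any given starting point if its curvature parameter $M$ is large enough. When $F$ and its Jacobian are Lipschitz continuous, the threshold is explicit, and every $M>0$ works if $X$ is also polyhedral. Neither definability nor the condition on $G$ can be omitted: the method diverges on a real analytic problem in $R^3$, and, for every nonscalar $G$, on a definable problem. The positive results follow from a general boundedness criterion for projected gradient methods on definable functions.

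*Key words:* variational inequality problem, regularized gap function, trust region technique, unbounded level set, o-minimal structure, global convergence.

## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuously differentiable. The problem $VI(X,F)$ asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.$$
When the Jacobian $F'$ is asymmetric, $F$ has no potential, and one minimizes a merit function instead. For a symmetric positive definite matrix $G$, Fukushima [6] introduced
$$f(x):=\max_{y\in X}\Big\{\langle F(x),x-y\rangle-\tfrac12\langle x-y,G(x-y)\rangle\Big\}.\tag{1}$$
If $F'$ is positive definite on $X$, every stationary point of $f$ on $X$ solves the problem. The remaining danger for a descent method is that its iterates escape to infinity.

This danger is usually excluded by assumption. Marcotte and Dussault [12], who use the unregularized gap function, take $X$ compact. Taji, Fukushima and Ibaraki [18], and Peng and Fukushima [13] for the D-gap function, take $F$ strongly monotone. Zhang and Yang [21] need only a positive definite Jacobian, but assume that
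$$L_0:=\{x\in X\mid f(x)\le f(x^0)\}$$
is bounded. This can fail for simple solvable problems. If $X=R^n$ and $F_i(x)=x_i/\sqrt{1+x_i^2}+(Ax)_i$, with $A\ne0$ skew-symmetric and singular, then $f$ is bounded on $\ker A$.

Other algorithms avoid the assumption by giving up descent on a fixed merit function. They use separating hyperplanes [15, 20], changing parameters [16], or averaged projection steps [11]. The general theory of descent on analytic or definable functions does not settle the matter either. It proves convergence when the iterates [2, 3] or the continuous gradient trajectories [8] do not escape.

In this paper we ask whether descent on $f$ itself solves every solvable problem with a positive definite Jacobian. For the method of [21], whose trust region model has curvature $M>0$, we obtain the following answers.

* Let $G$ be a multiple of the identity, and let $F$ and $X$ be definable in an o-minimal structure. This includes data built from polynomials, real powers, exponentials and logarithms. Then the method converges from any given point for all sufficiently large $M$, with no condition on level sets. If $F$ and $F'$ are Lipschitz, the threshold is explicit. If $X$ is also polyhedral, every $M>0$ works (Theorem 4.2).
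* Without definability the conclusion is false, even for a real analytic $F$ on $R^3$ with bounded first and second derivatives. For every $G$ that is not a multiple of the identity, it is false for definable data (Theorem 5.1).

The main tool is Theorem 4.1, which applies to general definable functions. Its idea is that a descent sequence can escape only by moving radially, and that a bounded inward descent direction prevents this. For smooth unconstrained gradient flows, radial behaviour is known from work on Thom's gradient conjecture [9, 10] and its version at infinity [7]. We give a different argument, based on a scalar differential inequality, which handles constraints and discrete steps. The limit argument in Lemma 4.1 is related to the chain rules of [4, 14].

Section 2 collects preliminary facts. Section 3 states the algorithm and treats bounded sequences. Section 4 proves global convergence, Section 5 gives the counterexamples, and Section 6 contains final remarks.

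## 2. Preliminaries

Whenever $f$ is the function (1), we make the following assumption.

**(A)** $F'(x)$ is positive definite for every $x\in X$, and $VI(X,F)$ has a solution $x^*$.

Then $F$ is strictly monotone on $X$ and $x^*$ is unique. We write $P_X$ for the Euclidean projection and $N_X$ for the normal cone. Let $H(x)$ be the maximizer in (1), and set
$$R(x):=x-H(x),\qquad g(x):=F(x)-GR(x).$$
Optimality of $H(x)$ means that
$$\langle g(x),y-H(x)\rangle\ge0\quad\text{for all }y\in X.\tag{2}$$

**Lemma 2.1** ([6]) *The function $f$ is continuously differentiable, with*
$$f=\langle g,R\rangle+\tfrac12\|R\|_G^2,\qquad \nabla f=g+(F')^TR.$$
*On $X$ we have $\langle g,R\rangle\ge0$. Moreover $f(x^*)=0$, while $f>0$ and $\langle\nabla f,R\rangle>0$ on $X\setminus\{x^*\}$.*

**Lemma 2.2** *There is $\mu>0$ such that*
$$\mu\|x-x^*\|\le f(x)+\langle GR(x),x-x^*\rangle\tag{3}$$
*for all $x\in X$ with $\|x-x^*\|\ge1$. Consequently $\{x\in X\mid f(x)\le\varepsilon_0\}$ is bounded for some $\varepsilon_0>0$.*

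*Proof.* By strict monotonicity and compactness, $\langle F(z),z-x^*\rangle\ge\mu>0$ for $z\in X$ with $\|z-x^*\|=1$. Monotonicity along rays gives $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|$. By (2), $\langle g,x-x^*\rangle\le\langle g,R\rangle\le f$, which proves (3). Finally, $\|GR\|\le\mu/2$ when $f$ is small. □

The Newton point $Z(x)$ of $x\in X$ is the solution of the variational inequality on $X$ for the mapping $z\mapsto F(x)+F'(x)(z-x)$.

**Lemma 2.3** *$Z$ is bounded on compact subsets of $X$, and with $d=Z(x)-x$,*
$$f(Z(x))\le\tfrac12\|F(x+d)-F(x)-F'(x)d\|_{G^{-1}}^2 .$$

*Proof.* We have $\langle F(x)+F'(x)d,Z(x)-y\rangle\le0$ for $y\in X$. The choice $y=x$ bounds $d$. Subtracting this nonpositive term inside (1) and maximizing over all of $R^n$ gives the inequality. □

We fix an o-minimal structure on the real field and call its sets and maps *definable*. We use the following facts.

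**(D1)** A definable function on a half-line is eventually monotone and $C^2$. Definable sets and functions admit $C^2$ cell decompositions. A definable family of nonempty sets has a definable selection. See [5].

**(D2)** The structure has an o-minimal expansion, its *Pfaffian closure*, with the following property [17]. Let $m$ be a definable $C^1$ function on an open cell $\{r>r_1,\ b(r)<h<\tilde b(r)\}$. If $\theta'=-m(r,\theta)$ on $(r_1,\infty)$ and the graph of $\theta$ lies in the cell, then $\theta$ is definable in the expansion. (The graph separates the cell and is a Rolle leaf of $dh+m\,dr$.)

**(D3)** Each member of a definable family of subsets of $R^q$ is a union of a uniformly bounded number of pieces with the following property. Any two points $a,b$ of a piece are joined in it by a piecewise $C^1$ arc of length at most $C_0\|a-b\|$, where $C_0$ depends only on $q$ [10].

The next lemma replaces a possibly irregular escape path by a definable one.

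**Lemma 2.4** *Let $E\subseteq R^2\times(0,\infty)$ be definable. Let $\eta$ be bounded and nonincreasing on a half-line $(r_0,\infty)$, with $(r,\eta(r),-\eta'(r))\in E$ for almost every $r$. Then there is a bounded function $\theta$, definable in the Pfaffian closure, such that for all large $\rho$ we have $\lambda(\rho):=-\theta'(\rho)>0$ and the closure $\bar E$ contains a point $(\rho,\theta(\rho),p)$ with $p\le\lambda(\rho)$.*

*Proof.* Suppose that there is no such $\theta$. The function
$$m(r,h):=\inf\{p\mid(r,h,p)\in\bar E\}\in[0,\infty]$$
is definable and lower semicontinuous, and the infimum is attained when finite. Call a strictly decreasing function $u$ a *subsolution* if $u'\le-m(r,u)$ almost everywhere. Thus $\eta$ is a subsolution.

Let $b$ be a bounded definable function. We claim that, for all large $r'<r''$ and every subsolution $u$ on $[r',r'']$,
$$u(r')\le b(r')\ \Longrightarrow\ u(r'')<b(r'').\tag{4}$$
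This is clear if $b$ is eventually nondecreasing. Otherwise $b'<0$ eventually. Since $b$ cannot serve as $\theta$, we then have $m(r,b(r))>-b'(r)$ for all large $r$. By lower semicontinuity there is $\varepsilon>0$ such that $m(r,h)>-b'(r)$ for $r\in[r',r'']$ and $|h-b(r)|\le\varepsilon$.

Truncate $u-b$ at $\pm\varepsilon$. The result is the sum of a nonincreasing function and a linear function, and its derivative is nonpositive almost everywhere. Hence it is nonincreasing. It cannot vanish identically, because $(u-b)'<0$ almost everywhere on $\{|u-b|<\varepsilon\}$. This proves (4).

Put $c=\lim\eta$. Cell decomposition gives definable functions $c=b_0<\dots<b_q=c+1$ on a half-line such that, on each open band between them, $m$ is infinite, or zero, or positive and $C^1$. By (4), the graph of $\eta$ eventually stays in one band $b_i<h<b_{i+1}$, and $m$ is finite there.

If $m=0$ on this band, take $\theta=b_i+\min\{1/r,(b_{i+1}-b_i)/2\}$. This definable function exceeds $c$ and tends to $c$, so $\theta'<0$ eventually, a contradiction.

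If $m>0$, solve $\theta'=-m(r,\theta)$ with $\theta(r_1)=\eta(r_1)$ and $r_1$ large. Gronwall's inequality gives $\theta\ge\eta$; the singular part of $\eta$ has the favourable sign. Thus $\theta$ cannot reach $b_i$, and by (4) it cannot reach $b_{i+1}$. It therefore exists on $[r_1,\infty)$, and (D2) gives a contradiction. □

**Lemma 2.5** *Let $\theta,\lambda$ be as above, and let all objects be definable in the Pfaffian closure. As $\rho\to\infty$:*

(i) *$\lambda\to0$, and $A(\rho)=O(\lambda^2)$ implies $A'(\rho)=o(\lambda)$.*

(ii) *If $\|x(\rho)\|=\rho+o(1)$, then $x/\rho$ and $x'$ tend to the same unit vector.*

(iii) *If $f$ is $C^1$, $x(\rho)\in X$, $f(x)=\theta+O(\lambda^2)$ and $v(\rho)\in\nabla f(x)+N_X(x)$, then $\langle v,x'\rangle=-(1+o(1))\lambda$.*

*Proof.* All quotients below have limits by (D1), so l'Hôpital's rule applies. The derivative of a bounded definable function tends to zero. Applying this to $\theta$ and to $\sqrt{\theta-\theta(\infty)}$ gives $\lambda\to0$ and $\lambda^2=o(\theta-\theta(\infty))$. Statements (i) and (ii) follow. A normal vector is orthogonal to the velocity of a differentiable curve in $X$. Hence $\langle v,x'\rangle=(f\circ x)'$, and (iii) follows from (i). □

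## 3. Algorithm

We study the method of [21] with $M>0$.

**Algorithm 3.1** Fix $x^0\in X$, $\alpha,\beta,\sigma\in(0,1)$ and $M>0$. For $k=0,1,\dots$ proceed as follows.

*Step 1.* Stop if $f(x^k)=0$. Otherwise put $d^k=Z(x^k)-x^k$.

*Step 2.* If $f(x^k+d^k)\le\alpha f(x^k)$, take $x^{k+1}=x^k+d^k$.

*Step 3.* Otherwise try the radii $\Delta=\|d^k\|,\beta\|d^k\|,\beta^2\|d^k\|,\dots$ in turn. For each, let $s$ minimize $\frac M2\|s\|^2+\langle\nabla f(x^k),s\rangle$ subject to $x^k+s\in X$ and $\|s\|\le\Delta$. Let $s^k$ be the first $s$ with $f(x^k+s)\le f(x^k)+\sigma\langle\nabla f(x^k),s\rangle$, let $\Delta_k$ be its radius, and take $x^{k+1}=x^k+s^k$.

The algorithm is well defined [21, Proposition 3.1]. We disregard finite termination, which occurs only at $x^*$. Put
$$s(x,t):=P_X(x-t\nabla f(x))-x.$$
A Lagrange multiplier for the ball shows that each trial step equals $s(x^k,t)$ for some $t\in(0,1/M]$, with $t=1/M$ if $\|s\|<\Delta$. The norm of $s=s(x,t)$ is nondecreasing in $t$. Also, $s$ minimizes $\langle\nabla f(x),\cdot\rangle$ among feasible displacements of norm at most $\|s\|$, and
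$$\nu:=-\nabla f(x)-s/t\in N_X(x+s).\tag{5}$$

We call $s=s(x,t)$ an *Armijo step* if $f(x+s)\le f(x)+\sigma\langle\nabla f(x),s\rangle$. In that case
$$\|s\|^2/t\le-\langle\nabla f(x),s\rangle\le\big(f(x)-f(x+s)\big)/\sigma.\tag{6}$$
A *run* is a finite or infinite sequence $x_{j+1}=x_j+s_j$ of Armijo steps $s_j=s(x_j,t_j)$.

The first assertion below is essentially the argument of [21, Theorem 4.1]. For the second, compare [13].

**Proposition 3.1** *Under* (A), *if $\{x^k\}$ is bounded, then $x^k\to x^*$. If $F'$ is also Lipschitz near $x^*$, the convergence is quadratic.*

*Proof.* It suffices for convergence to show that $f(x^k)\to0$. Suppose not. Then Step 3 is used for all large $k$, and $s^k\to0$ by (6). Take a subsequence with $x^k\to\bar x\ne x^*$. Along it, $s(x^k,1/M)$ stays away from zero by Lemma 2.1. So does $d^k$, by Lemma 2.3 and the failure of Step 2.

Hence $\Delta_k=\|s^k\|\to0$, and a trial step $s$ of radius $\Delta_k/\beta$ was rejected. Comparison with the feasible direction $-R(x^k)$ gives $\langle\nabla f(x^k),s\rangle\le-c\|s\|$ with a fixed $c>0$. Since $f$ is $C^1$ and $s\to0$, this step passes the test, a contradiction.

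For the rate, let $x\in X$ be near $x^*$, where $F$ is strongly monotone. Combining (2) with the inequality defining $x^*$ gives $\langle g(x)-F(x^*),H(x)-x^*\rangle\le0$. Hence $\|x-x^*\|=O(\|R(x)\|)$, and $f(x)\ge c\|x-x^*\|^2$. Likewise
$$\langle F(x)+F'(x)(Z(x)-x)-F(x^*),Z(x)-x^*\rangle\le0$$
gives $\|Z(x)-x^*\|=O(\|x-x^*\|^2)$. By Lemma 2.3, $f(Z(x))=O(\|x-x^*\|^4)$. Thus Step 2 eventually always succeeds. □

## 4. Global convergence

Until Theorem 4.2, $X$ is definable and $f$ is **any** definable $C^1$ function that is bounded below on $X$. All runs lie in $L_0$ and have $t_j\le\bar t$ for a fixed $\bar t$. We shall sometimes assume:

**(L)** $\nabla f$ is $L$-Lipschitz on every unit ball centred in $L_0$.

A gradient flow that travels a distance $D$ in time $T$ lowers $f$ by at least $D^2/T$. For a run, (6) gives only $\sigma D^2/T$, because the steps may zigzag. Our first result shows that definability removes this loss over long runs.

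**Lemma 4.1** *Assume* (L), *and let $X$ be polyhedral. For every $\delta\in(0,1)$ there is $T_0$ such that every run $x_0,\dots,x_N$ with $\|s_j\|\le1$ and $T:=\sum t_j\ge T_0$ satisfies*
$$f(x_0)-f(x_N)\ge(1-\delta)\|x_N-x_0\|^2/T.$$

*Proof.* Suppose that the inequality fails for a sequence of runs with $T\to\infty$. For each run define $\lambda>0$ by $\lambda^2T=f(x_0)-f(x_N)$, and put $w_j=s_j/(t_j\lambda)$.

Give step $j$ a time interval of length $t_j/T$. Interpolate
$$\frac{x_j-x_0}{\lambda T}\quad\text{and}\quad\frac{f(x_0)-f(x_j)}{\lambda^2T}$$
linearly, obtaining functions $\xi_T$ and $\varphi_T$ on $[0,1]$. Then $\xi_T'=w_j$ on the $j$th interval, and $\int\|\xi_T'\|^2\le1/\sigma$ by (6). The function $\varphi_T$ rises monotonically from $0$ to $1$. Along a subsequence, $\xi_T\to\xi$ uniformly and weakly in $H^1$, and $\varphi_T\to\varphi$ pointwise. We have $\|\xi(1)\|^2\ge1/(1-\delta)$, so it suffices to prove $\int\|\xi'\|^2\le1$.

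*Colouring the steps.* Fix $K,\varepsilon>0$. For a parameter $\lambda>0$, call a step from $x$ to $y=x+s$, with $\|s\|\le1$, *regular* if $-\langle\nabla f(x),s\rangle\le Kt\lambda^2$. By (6), irregular steps occupy a part of $[0,1]$ of measure at most $1/(\sigma K)$. A regular step has $w=s/(t\lambda)$ in the ball of radius $\sqrt K$. Cover that ball by finitely many balls of radius $\varepsilon$.

Write $X=\{x\mid\langle a_i,x\rangle\le b_i\text{ for all }i\}$. The vector in (5) has the form $\nu=\sum_{i\in I}\mu_ia_i$, where $\mu_i\ge0$ and the $a_i$, $i\in I$, are linearly independent and active at $y$. For a regular step, $\langle a_i,s\rangle\ge0$ and $\langle\nu,s\rangle\le K\bar t\lambda^2$. Therefore
$$\|s\|\le C\lambda,\qquad 0\le(\lambda+\mu_i)\langle a_i,s\rangle\le C\lambda^2,\tag{7}$$
with $C$ independent of $\lambda$. For a large constant $\Lambda$, encode the step by
$$Y=\Big(y,\ s,\ \Lambda\lambda w,\ \big(\Lambda\lambda\sqrt{1+\mu_i/\lambda}\,\big)_{i\in I}\Big).$$

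Fix $I$ and one of the $\varepsilon$-balls, with centre $\bar w$. The codes of the corresponding regular steps form a definable family with parameter $\lambda$. Along an arc of such codes, $\nabla f(x)=-\lambda w-\nu$ and $\langle\nu,dy\rangle=0$. Hence $\Psi:=f(x)+\langle\nabla f(x),s\rangle$ satisfies
$$d\Psi=-\lambda\langle w,dy\rangle-\lambda\langle dw,s\rangle-\langle d\nu,s\rangle.$$
By (7), the last two terms are $O(\lambda/\Lambda)\|dY\|$. Choose $\Lambda$ so large that
$$|d\Psi+\lambda\langle\bar w,dy\rangle|\le2\varepsilon\lambda\|dY\|.$$

Now apply (D3). The *colour* of a regular step records $I$, its ball, and the piece containing its code. The number of colours is bounded independently of $\lambda$. We write $w_c$ for the centre belonging to colour $c$.

A run has length at most $\lambda T/\sqrt\sigma$. By (L), the multipliers of two of its regular steps with the same $I$ differ by $O(\lambda T)$. Their codes thus differ by at most $\|y-\tilde y\|+O(\lambda\sqrt T)$. Also $\Psi=f(y)+O(\lambda^2)$. So two steps of colour $c$ in one run satisfy
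$$|f(y)-f(\tilde y)+\lambda\langle w_c,y-\tilde y\rangle|\le2C_0\varepsilon\lambda\|y-\tilde y\|+O(\lambda^2\sqrt T),\tag{8}$$
where $C_0$ depends only on $n$.

*Passing to the limit.* Along a further subsequence, the indicator of the times of colour $c$ converges weakly to a function $\chi_c\ge0$, with $\sum_c\chi_c\le1$. Divide (8) by $\lambda^2T$. For almost all $\tau,\tilde\tau$ in $\{\chi_c>0\}$ we obtain
$$|\varphi(\tau)-\varphi(\tilde\tau)-\langle w_c,\xi(\tau)-\xi(\tilde\tau)\rangle|\le2C_0\varepsilon\|\xi(\tau)-\xi(\tilde\tau)\|.$$
Hence $\langle w_c,\xi'\rangle\le\varphi'+2C_0\varepsilon\|\xi'\|$ almost everywhere on that set.

By the Cauchy–Schwarz inequality, the contribution of irregular times to $\int\langle\xi_T',\xi'\rangle$ is at most a number $\omega(K)$, independent of $T$ and $\varepsilon$, that tends to zero as $K\to\infty$. Thus
$$\int\|\xi'\|^2=\lim\int\langle\xi_T',\xi'\rangle\le\int\varphi'+(2C_0+1)\varepsilon\int\|\xi'\|+\omega(K).$$
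Since $\int\varphi'\le1$, letting $\varepsilon\to0$ and $K\to\infty$ completes the proof. □

A *trajectory* is a locally absolutely continuous curve $x:[0,\infty)\to X$ with $-\dot x\in\nabla f(x)+N_X(x)$ almost everywhere. Along it, $\frac d{dt}f(x)=-\|\dot x\|^2$ almost everywhere.

**Theorem 4.1** *Let $X$ be definable, and let $f$ be definable, $C^1$ and bounded below on $X$. Suppose that a bounded map $R:L_0\to R^n$ satisfies*
$$x-R(x)\in X,\qquad\langle\nabla f(x),R(x)\rangle\ge0,\qquad\langle R(x),x\rangle\ge c\|x\|\tag{9}$$
*for some $c>0$ and all $x\in L_0$ of sufficiently large norm. Then the following statements hold.*

(a) *Every trajectory starting in $L_0$ is bounded.*

(b) *Under* (L), *every run is bounded if $\bar t<2/L$.*

(c) *Assume* (L), *and let $X$ be polyhedral and $R$ Lipschitz. Then, for any $\bar t$, every run that satisfies*
$$\|s_j\|\ge\beta\|s(x_j,t_*)\|\quad\text{for all }j,\tag{10}$$
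*with fixed $\beta\in(0,1)$ and $t_*>0$, is bounded.*

*Proof.* (a) Suppose that a trajectory is unbounded. Let $E$ consist of the triples
$$\Big(\|x\|,\ f(x),\ \frac{\|v\|^2}{\langle-v,x/\|x\|\rangle}\Big),\qquad x\in L_0,\quad v\in\nabla f(x)+N_X(x),\quad\langle v,x\rangle<0.$$
Let $\eta(r)$ be the value of $f$ when $\|x(t)\|$ first reaches $r$. An absolutely continuous function maps null sets, and the set where its derivative vanishes, to null sets. So for almost every $r$ the differential inclusion holds at that first time, and $\|x(t)\|$ has positive derivative there. Thus $\eta$ satisfies the hypothesis of Lemma 2.4.

Definable choice in the Pfaffian closure now gives $x(\rho)$ and $v(\rho)$ with
$$\|x\|=\rho+o(1),\qquad f(x)=\theta+O(\lambda^2),\qquad\|v\|^2\le(1+o(1))\lambda\,\langle-v,x/\|x\|\rangle.$$
Let $e=\lim x/\rho$ and $w=\lim(-v/\lambda)$. Then $\|w\|^2\le\langle w,e\rangle$, and Lemma 2.5 gives $\langle w,e\rangle=1$. Hence $w=e$. The first two conditions in (9) give $\langle v,R(x)\rangle\ge0$, so $\limsup\langle e,R(x)\rangle\le0$. This contradicts the third condition.

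(b), (c) Suppose that a run is unbounded. Its steps tend to zero by (6). We take $N=1$ in case (b). In case (c), $N$ is a large integer specified at the end.

*A definable family of blocks.* A *block* is a run $x_0,\dots,x_N$ with $\|x_N\|>\|x_0\|$, satisfying (10) in case (c). Write
$$D=x_N-x_0,\quad T=\sum t_j,\quad\ell=\sum\|s_j\|,\quad\delta f=f(x_0)-f(x_N),\quad\delta r=\|x_N\|-\|x_0\|.$$
Let $E$ consist of the triples $(r,h,\delta f/\delta r)$ for which $(r,h)$ lies on the segment from $(\|x_0\|,f(x_0))$ to $(\|x_N\|,f(x_N))$ of some block.

Join the points $(\|x\|,f(x))$ of every $N$th iterate of the unbounded run by a polygon. Let $\eta(r)$ be its height when the first coordinate first reaches $r$. Lemma 2.4 and definable choice give a family of blocks, depending definably on $\rho$, whose segments pass within $\lambda^2$ of $(\rho,\theta(\rho))$ and for which
$$\delta f\le(1+o(1))\lambda\,\delta r.\tag{11}$$
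By (6), $\sigma\ell^2/T\le\delta f\le2\lambda\ell$. Therefore
$$\ell\le2\lambda T/\sigma,\qquad\delta f=O(\lambda^2T).\tag{12}$$
In particular $\|x_j\|=\rho+o(1)$ and $f(x_j)=\theta+O(\lambda^2)$. All the $x_j'$ tend to one unit vector $e$.

*The radial velocity.* By (L), the derivative of $\nabla f(x_0(\rho))$ has a finite limit $a$. This is also the limit of each $\nabla f(x_j)/\rho$. Since $\langle\nabla f(x_0),x_0'\rangle\to0$ and $\langle\nabla f(x_j),s_j\rangle=O(\lambda^2)$, we get
$$\langle a,e\rangle=0,\qquad\langle a,s_j\rangle=o(\lambda).$$

Let $z(\rho)$ be definable with $z-x_0=O(\lambda)$. The function $f(z)-f(x_0)-\langle\nabla f(x_0),z-x_0\rangle$ is $O(\lambda^2)$. By Lemma 2.5, its derivative
$$\langle\nabla f(z)-\nabla f(x_0),z'\rangle-\langle a+o(1),z-x_0\rangle$$
is $o(\lambda)$. Hence
$$\langle\nabla f(z)-\nabla f(x_0),e\rangle=o(\lambda)\tag{13}$$
whenever $z-x_0$ is a combination of $\lambda e$ and the $s_j$ with bounded coefficients.

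By (5), the vector $-s_j/t_j+\nabla f(x_{j+1})-\nabla f(x_j)$ belongs to $\nabla f(x_{j+1})+N_X(x_{j+1})$. Apply Lemma 2.5(iii) to it and multiply by $t_j$. With (12) and (13), this gives
$$\langle s_j,e\rangle=t_j\lambda+o(\lambda T).$$
Thus $w:=\lim D/(\lambda T)$ satisfies $\langle w,e\rangle=1$. Since $\delta r=\langle D,e\rangle+o(\ell)$, inequality (11) becomes
$$\delta f\le(1+o(1))\lambda^2T.\tag{14}$$

*The transversal velocity.* Test (5) with the point $x_j-R(x_j)\in X$. By (9), (6) and (12),
$$\langle s_j,R(x_j)\rangle\le-t_j\langle\nabla f(x_j),s_j\rangle=O(\lambda^2T).$$
Since $N=1$ or $R$ is Lipschitz, it follows that $\limsup\langle w,R(x_0)\rangle\le0$. On the other hand, $\liminf\langle e,R(x_0)\rangle\ge c$. With $\kappa:=c/\sup\|R\|$ we conclude that
$$\|w-e\|\ge\kappa,\qquad\|w\|^2=1+\|w-e\|^2.\tag{15}$$

*Conclusion in case* (b). Write $s_0=be+s^\perp$ with $s^\perp\perp e$. Estimate the change of $f$ from $x_0$ to $x_0+s^\perp$ by (L). Estimate the remaining change by (13), at a definably chosen mean value point. Together with (6), this gives
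$$\delta f\ge\frac{\|s_0\|^2}T-\frac L2\|s^\perp\|^2-o(\lambda^2T)\ge\lambda^2T\Big(1+\Big(1-\frac{L\bar t}2\Big)\kappa^2-o(1)\Big),$$
which contradicts (14).

*Conclusion in case* (c). Let $z=x_j+s(x_j,t_*)$. By (10), the displacement $\beta(z-x_j)$ is feasible and no longer than $s_j$. The minimizing property of $s_j$ and (L) then give $f(z)=\theta+O(\lambda^2)$. By (5), the set $\nabla f(z)+N_X(z)$ contains a vector of norm at most $(1/t_*+L)\|z-x_j\|$. Lemma 2.5(iii) and (10) now yield
$$\|s_j\|\ge c_1\lambda,\qquad c_1:=\frac{\beta}{2(1/t_*+L)}.$$
Hence $T\ge\sigma c_1N/2$ by (12).

The constants $\kappa$ and $c_1$ do not depend on $N$. We may therefore fix at the outset $\delta\in(0,1)$ with $(1-\delta)(1+\kappa^2)>1$, and $N\ge2T_0/(\sigma c_1)$ with $T_0$ from Lemma 4.1. That lemma and (15) give $\delta f\ge(1-\delta)(1+\kappa^2-o(1))\lambda^2T$, again contradicting (14). □

We return to the regularized gap function, with $G=\gamma I$. Suppose that $\|F'\|\le L_1$ on $R^n$ and that $F'$ is $L_2$-Lipschitz. Then $R$ is Lipschitz with constant $L_R=2+L_1/\gamma$. By Lemma 2.1, (L) holds with
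$$L=L_1+(\gamma+L_1)L_R+L_2\big(\sqrt{2f(x^0)/\gamma}+L_R\big).\tag{16}$$

**Theorem 4.2** *Assume* (A), *let $F$ and $X$ be definable, and let $G=\gamma I$. Then Algorithm* 3.1 *converges to $x^*$ in each of the following cases.*

(a) *$M\ge M_0$, where $M_0$ depends on the problem, on $x^0$, and on $\alpha,\sigma,\gamma$.*

(b) *$F$ and $F'$ are Lipschitz on $R^n$, and $M>L/2$ with $L$ as in* (16).

(c) *$F$ and $F'$ are Lipschitz on $R^n$, $X$ is polyhedral, and $M>0$ is arbitrary.*

*If $F'$ is Lipschitz near $x^*$, the convergence is quadratic.*

*Proof.* The function $f$ is definable. By Lemma 2.1, the residual $R$ is bounded on $L_0$ and satisfies the first two conditions in (9). Because $G=\gamma I$, inequality (3) gives the third. By Proposition 3.1, it remains to show that $\{x^k\}$ is bounded.

(a) We claim that for each compact $K\subseteq L_0$ there are $\bar t>0$ and a compact set $K'$ containing every run that starts in $K$ and has $t_j\le\bar t$.

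Otherwise there are runs from $K$, with $\bar t\to0$, that reach points of norm tending to infinity. Interpolate them linearly, giving step $j$ the duration $t_j$. By (6), the interpolants satisfy $\int\|\dot x\|^2\le f(x^0)/\sigma$. So their durations tend to infinity, and a subsequence converges locally uniformly and weakly in $H^1_{\rm loc}$. Passing to the limit in (5) shows that the limit is a trajectory.

This trajectory is bounded by Theorem 4.1(a). Since $\int\|\dot x\|^2<\infty$, it has a stationary cluster point, which must be $x^*$. Hence $f<\varepsilon_0$ at some finite time on it, with $\varepsilon_0$ from Lemma 2.2. The approximating runs are uniformly bounded until that time. Afterwards they remain in the bounded set $\{f\le\varepsilon_0\}$. This contradiction proves the claim.

Choose $m$ with $\alpha^mf(x^0)\le\varepsilon_0$. Put $K_0=\{x^0\}$, and let $K_{i+1}$ be the closure of $Z(K_i')\cap L_0$, which is compact by Lemma 2.3. Choose $M_0$ so that $\bar t=1/M_0$ works for $K_0,\dots,K_m$. For $M\ge M_0$, the iterates lie in $K_0'\cup\dots\cup K_m'$ until $m$ Newton steps have been accepted. From then on they lie in $\{f\le\varepsilon_0\}$.

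(b), (c) If $f(x^k)\to0$, Lemma 2.2 applies. Otherwise a tail of $\{x^k\}$ is a run with $\bar t=1/M$, and $s^k\to0$. Case (b) then follows from Theorem 4.1(b).

For case (c) we verify (10) for large $k$, with $t_*=\min\{1/M,\,2(1-\sigma)/L\}$. If $\|s^k\|<\Delta_k$, then $s^k=s(x^k,1/M)$ and (10) holds. Suppose that $\|s^k\|=\Delta_k$. By Lemma 2.3 and the failure of Step 2, $\|d^k\|$ is bounded away from zero. So a step $s(x^k,t)$ of norm at most $\Delta_k/\beta\le1$ was rejected. By (L), every step of norm at most one with $t\le2(1-\sigma)/L$ is accepted. Hence $t>t_*$, and
$$\|s^k\|\ge\beta\|s(x^k,t)\|\ge\beta\|s(x^k,t_*)\|.$$
Theorem 4.1(c) now applies. □

## 5. Counterexamples

In this section $X=R^n$, so that $f=\frac12\|F\|_{G^{-1}}^2$. We write $x=(y,z)\in R^{n-1}\times R$ and $e=(0,1)$. Both examples come from the following construction.

**Lemma 5.1** *Let $\Phi:R^{n-1}\to R^{n-1}$ be smooth with bounded first and second derivatives. Let $\Phi'$ be positive semidefinite everywhere and uniformly positive definite outside a compact set. Let $Q:R^n\to R^n$ be smooth, $2\pi$-periodic in $z$, and equal to $-e$ for large $\|y\|$. Put $P=\exp(-z)Q$, and assume that*
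$$\langle v,P'(x)v\rangle>0\quad\text{whenever }v=(v_y,v_z)\ne0\text{ and }\langle v_y,\Phi'(y)v_y\rangle=0.\tag{17}$$
*Then for small $\varepsilon>0$ there is a smooth $F$, with bounded first and second derivatives, that satisfies* (A) *and*
$$F=(\Phi(y),1)+\varepsilon P\qquad\text{for }z\ge2.$$
*On any set where $F$ is bounded, $y$ is bounded and $z$ is bounded below. If $\Phi$ and $Q$ are definable in the real exponential field $R_{\exp}$, so is $F$.*

*Proof.* Use cutoffs built from $\exp(-1/t)$ to choose two smooth functions $\psi$ and $\omega$. The first is nondecreasing, equals $z/2$ for $z\le1$, and equals $1$ for $z\ge2$. The second is positive, equals $1$ for $z\le0$, and equals $\exp(-z)$ for $z\ge1$. Set
$$F=(\Phi(y),\psi(z))+\varepsilon\omega(z)Q(x).$$

Let $A,B$ be continuous families of quadratic forms on a compact parameter set. If $A\ge0$, and $B$ is positive definite on $\ker A$, then $A+\varepsilon B$ is positive definite for all small $\varepsilon>0$. For $z\ge1$, apply this to $A=\Phi'\oplus0$ and $B=\exp(z)P'$, using $\psi'\ge0$. For $z\le1$, apply it to $A=\Phi'\oplus\frac12$ and $B=(\omega Q)'$. In the second case the null vectors have $v_z=0$, so (17) again suffices. Periodicity supplies compactness in $z$, and for large $\|y\|$ the Jacobian is block diagonal with positive definite blocks. Thus $F'$ is positive definite everywhere.

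The field $F$ points outward on the boundary of a large cylinder, so it has a zero. The remaining assertions follow from the formula for $F$. □

**Theorem 5.1** *Suppose that either*

(i) *$n\ge2$ and $G$ is not a multiple of the identity, or*

(ii) *$n=3$ and $G$ is a multiple of the identity.*

*Then there is a smooth $F$, with bounded first and second derivatives, that satisfies* (A) *on $X=R^n$ and has the following property. For every $M_1>0$ there is a nonempty open set of starting points from which Algorithm* 3.1 *gives $\|x^k\|\to\infty$, for all $M\ge M_1$ and all $\alpha,\beta,\sigma$. In case* (i), *$F$ can be taken definable in $R_{\exp}$. In case* (ii), *it can be taken real analytic.*

*Proof.* In each case we use Lemma 5.1 to produce $F$ and a tube $\{V\le\delta_1^2\}$. On the tube, $y$ and the first two derivatives of $V$ are bounded, and as $z\to\infty$,
$$-\nabla f=\varepsilon h\,(U+o(1)),\qquad\langle U,e\rangle\ge\tfrac14,\qquad\langle U,\nabla V\rangle\le-V/2.\tag{18}$$
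Here $U$ is bounded, and $h$ lies between two positive multiples of $\exp(-z)$.

*Why* (18) *suffices.* Consider the part of the tube with $z\ge z_0$, where $z_0$ is large. A step $-t\nabla f$ with $t\le1/M_1$ increases $z$. It changes $V$ to at most $V+t\varepsilon h(-V/2+o(1))$, so it stays in the tube.

The Newton step $d$ is rejected there. Indeed, suppose that $f(x+d)\le f(x)$. By Lemma 5.1, $d_y=O(1)$ and $d_z\ge-z-O(1)$. The inequality $\langle F,d\rangle=-\langle F'd,d\rangle<0$, together with $\langle F,e\rangle\ge\frac12$, bounds $d_z$ from above. Hence
$$2f=-\langle\nabla f,d\rangle=O(z\exp(-z)).$$
This is impossible, because $f$ is bounded away from zero on this part of the tube.

The iterates therefore stay in the tube, with $z$ increasing. They cannot converge to $x^*$, so Proposition 3.1 forces $z\to\infty$.

*Case* (i): *a straight tube.* Rotate the coordinates so that $e$ is not an eigenvector of $G$. There is then a vector $u=(u_y,1)$ such that $a:=G^{-1}u$ satisfies $\langle a,e\rangle<0$. Choose a symmetric positive definite matrix $A$ with $Aa=-e$, and put
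$$Q_0(y)=A(y,-1)+\|y\|^2a/\|a\|^2.$$
Then $\langle a,Q_0\rangle=1+\|y\|^2$. The Jacobian of $\exp(-z)Q_0$ equals $\exp(-z)A$ at $y=0$, so it is positive definite for $\|y\|\le3\delta$ if $\delta$ is small. In particular $\langle Q_0,e\rangle<0$ there.

Let $Q=\chi Q_0-(1-\chi)e$, where $\chi(y)\in[0,1]$ equals $1$ for $\|y\|\le2\delta$ and $0$ for $\|y\|\ge3\delta$. Let $\Phi(y)=u_y+\chi_1(\|y\|^2)y$, where $\chi_1$ is nondecreasing, vanishes exactly on $[0,\delta^2]$, and is eventually $1$. Both cutoffs can be chosen smooth and definable in $R_{\exp}$.

For $\|y\|>\delta$, the matrix $\Phi'$ is positive definite, and (17) reduces to $\langle Q,e\rangle<0$. For $\|y\|\le\delta$, (17) holds by the choice of $\delta$. On the latter set, for large $z$,
$$f=\tfrac12\langle u,a\rangle+\varepsilon\exp(-z)(1+\|y\|^2)+O(\exp(-2z)),$$
and this expansion may be differentiated. So (18) holds with $h=\exp(-z)$, $U=(-2y,1+\|y\|^2)$, $V=\|y\|^2$ and $\delta_1<\delta$.

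*Case* (ii): *a helical tube.* Rescaling $f$ does not affect the argument, so we take $G=I$. Use polar coordinates $(r,\phi)$ for $y$.

Choose a smooth function $q(r)$, compactly supported in $(0,\infty)$, with $q=-3/r$ on $[\frac12,2]$. For a small $\delta$ to be fixed below, choose a smooth $\mu\ge0$ such that $\mu=2r$ near $0$ and for large $r$, $\int_0^1\mu=1$, and the positive zeros of $\mu$ form the interval $[1-\delta,1+\delta]$. Put
$$\Phi=p(r)e_r+q(r)e_\phi,\qquad p(r)^2=\int_0^r\Big(\frac\tau2\Big(q'(\tau)-\frac{q(\tau)}\tau\Big)^2+\mu(\tau)\Big)d\tau,\qquad p\ge0.$$
In the polar frame, the symmetric part of $\Phi'$ has diagonal entries $p'$ and $p/r$, off-diagonal entry $(q'-q/r)/2$, and determinant $\mu/(2r)$. Thus $\Phi$ meets the requirements of Lemma 5.1, and $\Phi'$ is positive definite off the annulus $|r-1|\le\delta$.

On the annulus, $p^2=p(1)^2+9-9/r^2$, and $p(1)$ does not depend on $\delta$. Let $\Phi_0$ be the field given by this formula on a fixed neighbourhood of $r=1$. It has constant norm and a symmetric Jacobian of rank one. Hence $\ker\Phi_0'$ is spanned by $\Phi_0$. The field $u=(\Phi_0,1)$ satisfies $\partial_uu=\partial_zu=0$.

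Put $\xi=r-1$, $\zeta=z-\phi$ and $h=\exp(-\Theta)$, where
$$\Theta=z-\tfrac12\sin\zeta-(1-\cos\zeta)-\tfrac12\xi^2-K\xi(1-\cos\zeta)^2.$$
At $\xi=0$ we have $\partial_u\zeta=4$, and so
$$\partial_u\Theta=1-2\cos\zeta-4\sin\zeta-Kp(1)(1-\cos\zeta)^2.$$
Fix $K$ so large that this is negative for all $\zeta$. Then $\partial_uh>0$ at $\xi=0$. Define
$$k=-\exp(-z)-\frac{\xi\,(\partial_zh+\exp(-z))}{p(1)},\qquad P_0=\Big(\frac{(h-k)\Phi_0}{\|\Phi_0\|^2},\ k\Big).$$
We have $\langle u,P_0\rangle=h$ and $\langle e,P_0\rangle=k$. At $\xi=0$, moreover, $\partial_uk=-\partial_zh$ and $\partial_zk=\exp(-z)$. For $v=au+be\ne0$ it follows that, at $\xi=0$,
$$\langle v,P_0'v\rangle=a^2\partial_uh+b^2\exp(-z)>0.$$
Since $\exp(z)P_0$ is periodic in $z$, positivity persists for $|\xi|\le3\delta$ if $\delta$ is small. Fix such a $\delta$. With a cutoff $\chi(\xi)$ as in case (i), set
$$P=\chi P_0-(1-\chi)\exp(-z)\,e.$$
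On the annulus, (17) has just been verified. Elsewhere it reduces to $\chi\,\partial_zk+(1-\chi)\exp(-z)>0$, which also holds.

On the annulus, for large $z$, we have $f=\frac12\|u\|^2+\varepsilon h+O(\exp(-2z))$, and this expansion may be differentiated. The first term is constant. So the first relation in (18) holds with $U=\nabla\Theta$. Near the helix $\xi=0$, $\zeta\equiv0\pmod{2\pi}$, take $\zeta\in(-\pi,\pi)$ and $V=\xi^2+\zeta^2$. Direct expansion gives
$$\langle U,\nabla\xi\rangle=-\xi+O(V),\qquad\langle U,\nabla\zeta\rangle=\xi-2\zeta+O(V),\qquad\langle U,e\rangle=\tfrac12+O(\sqrt V).$$
Thus $\langle U,\nabla V\rangle\le-V+O(V^{3/2})$, and (18) holds for small $\delta_1$.

Finally, Whitney's theorem [19] approximates $F$, with its first two derivatives, by a real analytic map to within any prescribed positive continuous function. Take this function to be at most $\exp(-2|z|)$, and small enough to preserve positive definiteness and the outward condition in Lemma 5.1. All the properties used above then remain valid. □

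## 6. Concluding remarks

For solvable definable problems with a positive definite Jacobian and a scalar $G$, Theorem 4.2 removes the level set hypothesis from the convergence theorem of [21], under the stated conditions on $M$. The quadratic rate then needs only a locally Lipschitz Jacobian, without strict complementarity, polyhedrality or a smallness condition on $G$.

Theorem 5.1(i) shows that the metric of the trust region must match the metric of the regularization. For a general $G$, measuring the steps in Step 3 in the $G$-norm restores Theorem 4.2, through the change of variables $x\mapsto G^{1/2}x$.

Theorem 4.1 does not involve Newton steps. With $X=R^n$ it applies to steepest descent on $\frac12\|F\|^2$, known in min-max optimization as Hamiltonian gradient descent [1].

Some cases remain open. The threshold $M_0$ in Theorem 4.2(a) is not explicit. We have not treated $M=0$, which [21] allows, nor small $M$ when $X$ is not polyhedral or the Lipschitz hypotheses fail. We also do not know whether the dimension in Theorem 5.1(ii) can be lowered to two.

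## References

[1] Abernethy J., Lai K.A. and Wibisono A., *Last-iterate convergence rates for min-max optimization: convergence of Hamiltonian gradient descent and consensus optimization.* Proceedings of Algorithmic Learning Theory, 2021.

[2] Absil P.-A., Mahony R. and Andrews B., *Convergence of the iterates of descent methods for analytic cost functions.* SIAM J. Optim. **16** (2005), 531–547.

[3] Attouch H., Bolte J. and Svaiter B.F., *Convergence of descent methods for semi-algebraic and tame problems.* Mathematical Programming **137** (2013), 91–129.

[4] Davis D., Drusvyatskiy D., Kakade S. and Lee J.D., *Stochastic subgradient method converges on tame functions.* Found. Comput. Math. **20** (2020), 119–154.

[5] van den Dries L. and Miller C., *Geometric categories and o-minimal structures.* Duke Math. J. **84** (1996), 497–540.

[6] Fukushima M., *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems.* Mathematical Programming **53** (1992), 99–110.

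[7] Grandjean V., *On the limit set at infinity of a gradient trajectory of a semialgebraic function.* J. Differential Equations **233** (2007), 22–41.

[8] Josz C., *Global convergence of the gradient method for functions definable in o-minimal structures.* Mathematical Programming **202** (2023), 355–383.

[9] Kurdyka K., Mostowski T. and Parusiński A., *Proof of the gradient conjecture of R. Thom.* Ann. of Math. **152** (2000), 763–792.

[10] Kurdyka K. and Parusiński A., *Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture.* Adv. Stud. Pure Math. **43** (2006), 137–177.

[11] Malitsky Y., *Golden ratio algorithms for variational inequalities.* Mathematical Programming **184** (2020), 383–410.

[12] Marcotte P. and Dussault J.P., *A note on a globally convergent Newton method for solving monotone variational inequalities.* Oper. Res. Lett. **6** (1987), 35–42.

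[13] Peng J.M. and Fukushima M., *A hybrid Newton method for solving the variational inequality problem via the D-gap function.* Mathematical Programming **86** (1999), 367–386.

[14] Schechtman S., *The gradient's limit of a definable family of functions admits a variational stratification.* Preprint, 2024.

[15] Solodov M.V. and Svaiter B.F., *A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem.* SIAM J. Optim. **10** (2000), 605–625.

[16] Solodov M.V. and Tseng P., *Some methods based on the D-gap function for solving monotone variational inequalities.* Comput. Optim. Appl. **17** (2000), 255–277.

[17] Speissegger P., *The Pfaffian closure of an o-minimal structure.* J. Reine Angew. Math. **508** (1999), 189–211.

[18] Taji K., Fukushima M. and Ibaraki T., *A globally convergent Newton method for solving strongly monotone variational inequalities.* Mathematical Programming **58** (1993), 369–383.

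[19] Whitney H., *Analytic extensions of differentiable functions defined in closed sets.* Trans. Amer. Math. Soc. **36** (1934), 63–89.

[20] Ye Y., Li Q. and Han D., *Inexact regularized quasi-Newton algorithm for solving monotone variational inequality problems.* arXiv:2505.12263, 2025.

[21] Zhang Z.-Z. and Yang Y.-F., *A modified Newton method for asymmetric variational inequality problems.* Hokkaido Math. J. **30** (2001), 615–629.
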